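\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\ord}{\mathrm{ord}}
\allowdisplaybreaks

\begin{document}
\title{The Value of Stale Samples in Remote Estimation of Binary Markov Sources with Alarm Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sensor that reports a binary Markov source to a receiver that holds the last delivered value. The sensor pays a price per transmission and is penalized through the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA). We ask whether a packet should carry the current state of the source. Although the source is Markov and the current state is correct on arrival, an older sample can be strictly better, and we determine the largest possible saving. Samples taken since the previous delivery save at most a fraction $1/e$ of the optimal cost with fresh samples. Arbitrarily old samples delivered in timestamp order save at most a fraction $\ln 2$. Both constants are best possible, and without any restriction on the content the cost can fall by an unbounded factor. The bounds hold for all source parameters, significance weights and prices, over any channel with i.i.d. losses and finite-mean delays that serves one request at a time. For general nondecreasing age penalties satisfying a moment condition, the constants become mean absolute deviations of the normalized penalty. They vanish when the penalty does not depend on the age. For unit delay and linear ages, we show that samples taken since the previous delivery bring no gain at any price if and only if the source is symmetric and non-prioritized. Finally, a three-state example shows that the bounds do not extend to larger sources.
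\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{larm} monitoring is a basic task in networked control systems. A sensor watches a process that alternates between a normal state and an alarm state, and it keeps a remote receiver informed over a costly and unreliable link. The harm done by a wrong estimate depends on the type of the error and on how long it lasts. The Age of Incorrect Information (AoII)~\cite{maatouk} measures the duration, and the cost of actuation error~\cite{pappas} weighs the type. Luo and Pappas~\cite{LP} combined the two in the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA), and showed that the optimal policy uses one threshold for each age.

In the model of~\cite{LP}, a decision to transmit takes effect one slot later, and the source is sampled only then. Every delivered packet is therefore perfectly fresh and perfectly accurate. This convention has a side effect. Suppose the sensor decides to report an alarm, and the alarm ends before the packet leaves. The packet then says ``normal'', and the alarm is never reported. The sensor could instead latch the alarm and report it anyway. This leads to the questions studied here:
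\begin{quote}
\itshape Can an outdated sample be more valuable than the current one? If so, by how much?
\end{quote}

For Markov sources, the known results suggest that it cannot. The information that past samples carry about the present state decreases with their age~\cite{suncyr}. Shisher, Sun and Hou~\cite{shisher} introduced the selection-from-buffer model, in which the sender may choose an old sample. With signal-agnostic scheduling and a predictor matched to the age, they showed that old samples can help when the data are far from Markovian, and that the buffer is useless when the error grows with the age, as it does for Markov data. These arguments do not apply to a signal-aware sensor facing a receiver that simply holds the last value.

The AoII studies that we know of optimize when to transmit and fix what is transmitted. The packet carries the state at the start of the transmission in~\cite{chen}. It may be preempted by a newer packet in~\cite{chenpre}, and it is preempted whenever the source moves in~\cite{cosandal1,cosandal2}. Receivers that improve on holding are studied in~\cite{LP3}, and a sender who biases a hold receiver through the timing of truthful reports is studied in~\cite{gundogan}.

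The closest studies are~\cite{LP} and its sequel~\cite{LP2}, which treats nonlinear ages and larger sources. In~\cite{LP2}, the packet delivered in slot $t+1$ carries the state of slot $t$. For a binary source with linear ages, the two papers thus solve the same problem, one with a fresh sample and one with a sample that is one slot old. To our knowledge, the two optimal costs have not been compared, and no bound is known on the gain from choosing the sample.

The contributions of this paper are as follows. (1) For a binary source, a hold receiver and a channel that serves one request at a time, we bound the relative saving from not sending the current state by the dispersion of the age penalty (Theorem~\ref{thm:main}). For AoMA and AoFA, the saving is at most $1/e$ with samples taken since the previous delivery, and at most $\ln 2$ with samples delivered in timestamp order. For age-independent penalties there is no saving, even with fabricated reports. (2) In the model of~\cite{LP}, latching is strictly better than fresh sampling at all sufficiently high prices, unless the source is symmetric and non-prioritized, in which case no policy is better (Theorem~\ref{thm:sym}). (3) The constants $1/e$ and $\ln 2$ are best possible (Theorem~\ref{thm:tight}). The first is already approached by the one-slot-old sample of~\cite{LP2}. For binary sources with linear ages, the supremum of the ratio between the optimal costs in~\cite{LP} and~\cite{LP2} is therefore exactly $e/(e-1)$.

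\textit{Organization:} Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} formulates the problem. The bounds are given in Section~\ref{sec:bounds} and shown to be tight in Section~\ref{sec:tight}. Section~\ref{sec:num} evaluates some examples and Section~\ref{sec:conc} concludes. Longer proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Remote Estimation Model}
\subsubsection{Source}
The source $\{X_t\}_{t\ge1}$ is a Markov chain with a normal state $0$ and an alarm state $1$. It leaves state $0$ with probability $p_0=p$ and state $1$ with probability $p_1=q$, where $0<p,q<1$. We write $r_i=1-p_i$. A \emph{run} is a maximal stretch of slots spent in one state. The length $\xi_i$ of a run of state $i$ satisfies $\Pr[\xi_i=n]=p_ir_i^{n-1}$ for $n\geq 1$. Transitions from $0$ to $1$ occur at the long-run rate
\begin{align*}
\omega=\frac{pq}{p+q}.
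\end{align*}

\subsubsection{Channel}
In a slot $t$ in which the channel is idle, the sensor may issue a \emph{request} ($A_t=1$) at price $\lambda\ge0$. Otherwise $A_t=0$. The request completes in slot $t+D$, and the channel is idle again in that slot. It either succeeds, which we call a \emph{delivery}, or fails. The delay--outcome pairs are i.i.d. across requests and independent of the source. We assume $D\ge1$, $\E D<\infty$, and a success probability $p_s>0$. The sensor learns the delay and the outcome on completion.

\subsubsection{Sensor and Receiver}
The estimate $\hat X_t$ is the last delivered value, and $X_1=\hat X_1=0$. Slot $1$ counts as a delivery of the sample $X_1$. In each slot, the source moves first. If a delivery occurs, the sensor then chooses its content and the estimate is updated. Next the penalty is charged, and finally the sensor may issue a request. A \emph{policy} chooses the requests and the contents from the whole observed history, possibly at random.

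\subsection{Age Processes and Performance Measure}
An \emph{error of type $i$} is a slot with $X_t=i\ne\hat X_t$. If $X_t=\hat X_t$, the system is \emph{synced}. Following~\cite{LP}, let
\begin{align*}
\Delta^i_t=\begin{cases}\Delta^i_{t-1}+1,& X_t=i\neq\hat X_t,\\ 0,&\text{otherwise}.\end{cases}
\end{align*}
Thus $\Delta^1_t$ is the AoMA and $\Delta^0_t$ is the AoFA. The penalty in slot $t$ is $c_t=g_1(\Delta^1_t)+g_0(\Delta^0_t)$. Throughout, each $g_i$ is nondecreasing and not identically zero, with $g_i(0)=0$ and $\E[\xi_ig_i(\xi_i)]<\infty$. The cost of a policy $\pi$ is
\begin{align}
\cL(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E^\pi[c_t+\lambda A_t].
\end{align}

We use three quantities derived from the penalty:
\begin{gather}
K_i=\sum_{n\ge1}g_i(n)r_i^{n-1}=\frac{\E g_i(\xi_i)}{p_i},\\
Y_i=\frac{g_i(\xi_i)}{\E g_i(\xi_i)},\qquad m_i(z)=\E\min\{Y_i,z\}.
\end{gather}
Here $K_i$ is the mean total penalty of an error that is never corrected. The variable $Y_i$ is the penalty in a typical slot of such errors, normalized to mean one.

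The \emph{basic model} is the case $D\equiv1$, $g_1(\delta)=\beta\delta$ and $g_0(\delta)=(1-\beta)\delta$, with $0<\beta<1$.

\section{Problem Formulation and Analysis}\label{sec:problem}
\subsection{Problem Formulation}
We classify policies by what their packets may contain. Let $M_T$ be the number of changes of the estimate from $0$ to $1$ up to slot $T$.

\begin{definition}
A policy is
\begin{itemize}
\item \emph{fresh} if a delivery in slot $t$ always carries $X_t$;
\item \emph{stale} if every delivery carries the sample of the slot in which it was requested;
\item \emph{recent} if every delivery either repeats the sample held by the receiver or carries a sample taken no earlier than the previous delivery;
\item \emph{ordered} if every delivery carries a true sample whose timestamp is no earlier than that of the held sample;
\item \emph{$B$-limited}, for $B\ge1$, if $\limsup_T\E M_T/T\le B\omega$, whatever the contents are.
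\end{itemize}
The infima of $\cL(\pi)$ over these classes are denoted by $\cL_\fr$, $\cL_\st$, $\cL_\rec$, $\cL_\ord$ and $\cL_B$.
\end{definition}

Fresh and stale policies are recent, and recent policies are ordered. Under an ordered policy the estimate cannot have changed more often than the source, so ordered policies are $1$-limited. Every policy is $(1/\omega)$-limited. Hence
\begin{align*}
\cL_B\le\cL_\ord\le\cL_\rec\le\min\{\cL_\fr,\cL_\st\}.
\end{align*}
In the basic model, $\cL_\fr$ is the optimal cost in~\cite{LP}, and $\cL_\st$ is the optimal cost under the timing of~\cite{LP2}. Our problem is to determine how far the other costs can fall below $\cL_\fr$.

\subsection{Phase Decomposition}
We cut time at the changes of the estimate.

\begin{definition}
A \emph{phase of type $i$} starts in a slot $s$ with an idle channel and estimate $1-i$, either synced or in an error of age $1$. It ends in the first slot $\sigma>s$ with $\hat X_\sigma=i$. Its \emph{cost} is $\kappa=\sum_{t=s}^{\sigma-1}(c_t+\lambda A_t)$. Its \emph{count} $N$ is the number of runs of state $i$ in $X_s,\dots,X_\sigma$, and $R$ is its number of requests. We only consider phases of finite mean length.
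\end{definition}

A phase is produced by a rule for choosing requests and contents, and it is fresh if all its deliveries are. Expectations for a phase are conditional on the history at its start. They are finite, because $\E\kappa\le K_i\E N+\lambda\E R$. A \emph{pair} is a phase of type $1$ together with the following phase of type $0$.

\begin{lemma}\label{lem:account}
(i) Suppose that, from the second pair on, the costs, counts and lengths of the pairs under $\pi$ form an i.i.d. sequence. Let $\kappa_i$ and $N_i$ refer to the phase of type $i$ in such a pair. Then
\begin{align}
\cL(\pi)=\omega\,\frac{\E\kappa_0+\E\kappa_1}{\E N_0+\E N_1-1},\label{eq:renewal}
\end{align}
and $M_T/T\to\omega/(\E N_0+\E N_1-1)$ almost surely and in mean.

(ii) Any policy $\pi$ can be continued after slot $T$ with fresh deliveries, up to a stopping time of finite mean, so that the trajectory consists of complete pairs. Let $C$ be its mean total cost, $M$ its mean number of pairs, $N^i$ the mean total count of its phases of type $i$, and $U$ its mean number of source transitions from $0$ to $1$. Then
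\begin{gather}
C=\sum_{t=1}^T\E^\pi[c_t+\lambda A_t]+o(T),\label{eq:acc1}\\
N^0+N^1=U+M,\label{eq:acc2}\\
U\ge\omega T-O(1),\qquad M\le\E M_T+1.\label{eq:acc3}
\end{gather}
If every phase of type $i$ satisfies $\E\kappa\ge a\E N+b$, these phases contribute at least $aN^i+bM$ to $C$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:account}.
\end{IEEEproof}

We linearize the ratio in~\eqref{eq:renewal}, as is usual in fractional programming~\cite{dinkelbach}. Define
\begin{align}
\gamma=\cL_\fr/\omega,\qquad \varphi_i=\inf\E[\kappa-\gamma N],\label{eq:phi}
\end{align}
where the infimum is over fresh phases of type $i$ that start synced. Requesting whenever the channel is idle gives one such phase.

\begin{proposition}\label{prop:basic}
We have $\gamma\le\min\{K_0,K_1\}$ and $\varphi_0+\varphi_1\ge-\gamma$. In particular, $\varphi_0$ and $\varphi_1$ are finite.
\end{proposition}
\begin{IEEEproof}
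A fresh policy can reach the estimate $1-i$ and then stay silent forever, at average cost $\omega K_i$. This gives the first claim. A fresh phase ends synced, so any two fresh phase rules can be alternated, and the pairs are then i.i.d. By~\eqref{eq:renewal}, $\E\kappa_0+\E\kappa_1\ge\gamma(\E N_0+\E N_1-1)$. Taking infima gives the second claim.
\end{IEEEproof}

\section{Bounds on the Value of Stale Samples}\label{sec:bounds}
\subsection{Main Bound}
The main result rests on two inequalities that hold for arbitrary phases, whatever their packets contain. The quantity $\varphi_i+\gamma$ can be read as the gain from correcting a new error of type $i$ for free. The first inequality applies when this gain is nonnegative.

\begin{lemma}\label{lem:nogain}
If $\varphi_i\ge-\gamma$, then every phase of type $i$ satisfies
\begin{align*}
\E[\kappa-\gamma N]\ge\min\{\varphi_i,0\}.
\end{align*}
\end{lemma}
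\begin{IEEEproof}
(Sketch) Cut the phase at its deliveries and extend each piece to a fresh phase. The full proof is in Appendix~\ref{app:lemmas}.
\end{IEEEproof}

The second inequality uses only the fact that a phase cuts short at most one error, namely its last.

\begin{lemma}\label{lem:disp}
For every $z\ge0$, every phase of type $i$ satisfies
\begin{align*}
\E\kappa\ge\lambda\E R+K_i\big(m_i(z)\,\E N-z\Pr[X_\sigma=i]\big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

We measure the dispersion of the penalties by
\begin{align}
\eta_\rec&=\max_{i}\tfrac12\E|Y_i-1|,\\
\eta_B&=\max_i\min_{z\ge0}\E\big[(Y_i-z)^++B(z-Y_i)^+\big].
\end{align}
The quantity $\frac12\E|Y_i-1|$ is the Pietra (or Hoover) index of $Y_i$. For $B=1$, the minimum over $z$ is the mean absolute deviation of $Y_i$ about its median.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every $B\ge1$,
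\begin{gather*}
\cL_\rec\ge(1-\eta_\rec)\cL_\fr,\qquad
\cL_\ord\ge(1-\eta_1)\cL_\fr,\\
\cL_B\ge(1-\eta_B)\cL_\fr.
\end{gather*}
Moreover, if $\min\{\varphi_0,\varphi_1\}\ge-\gamma$, then $\cL(\pi)\ge\cL_\fr$ for every policy $\pi$.
\end{theorem}
\begin{IEEEproof}
Fix $\pi$ and $T$, and use the notation of Lemma~\ref{lem:account}(ii).

Suppose first that $\varphi_0,\varphi_1\ge-\gamma$. Then
\begin{align*}
\min\{\varphi_0,0\}+\min\{\varphi_1,0\}\ge-\gamma.
\end{align*}
Indeed, this is Proposition~\ref{prop:basic} if both $\varphi_i$ are negative, and it follows from the hypothesis otherwise. Lemma~\ref{lem:nogain} and~\eqref{eq:acc2} give $C\ge\gamma(N^0+N^1-M)=\gamma U$. By~\eqref{eq:acc1} and~\eqref{eq:acc3}, $\cL(\pi)\ge\gamma\omega=\cL_\fr$.

Suppose now that $\varphi_j<-\gamma$, and let $i=1-j$. Then $\varphi_i>0$ by Proposition~\ref{prop:basic}. By Lemma~\ref{lem:nogain}, phases of type $i$ satisfy $\E\kappa\ge\gamma\E N$. Fix $z\ge0$ and put $m=m_j(z)\le\min\{1,z\}$. Since $\kappa\ge0$ and $\gamma\le K_j$, Lemma~\ref{lem:disp} shows that phases of type $j$ satisfy
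\begin{align*}
\E\kappa\ge(\gamma/K_j)\E\kappa\ge\gamma(m\E N-z).
\end{align*}
Summing over the phases yields
\begin{align}
C\ge\gamma\big(N^i+mN^j-zM\big).\label{eq:key}
\end{align}

If $\pi$ is recent, so is its continuation. The sample that ends a phase of type $i$ then has value $i$ and was taken within that phase. Hence $N\ge1$ in each such phase, and $N^i\ge M$. With $z=1$, \eqref{eq:key} and~\eqref{eq:acc2} give
\begin{align*}
C\ge\gamma\big(mU+(1-m)(N^i-M)\big)\ge\gamma mU.
\end{align*}
Since $m_j(1)=1-\frac12\E|Y_j-1|$, the first bound follows.

If $\pi$ is $B$-limited, we use $N^i\ge mN^i$ in~\eqref{eq:key} to get
\begin{align*}
C\ge\gamma\big(mU-(z-m)M\big).
\end{align*}
By~\eqref{eq:acc1} and~\eqref{eq:acc3}, $\cL(\pi)\ge\big(m-B(z-m)\big)\cL_\fr$. Here $m=1-\E(Y_j-z)^+$ and $z-m=\E(z-Y_j)^+$. Optimizing over $z$ gives the third bound, and $B=1$ gives the second.
\end{IEEEproof}

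\begin{corollary}\label{cor:linear}
(i) If $g_0$ and $g_1$ are linear, as for the weighted AoMA and AoFA, then
\begin{gather*}
\cL_\rec\ge(1-1/e)\cL_\fr,\qquad \cL_\ord\ge(1-\ln2)\cL_\fr,\\
\cL_B\ge\big(1-B\ln(1+1/B)\big)\cL_\fr.
\end{gather*}
(ii) If each $g_i$ is constant on $\{1,2,\dots\}$, then no policy has cost below $\cL_\fr$.
\end{corollary}
\begin{IEEEproof}
In case (ii), $Y_i\equiv1$, so $\eta_B=0$ for all $B$. In case (i), $Y_i=p_i\xi_i$. Let $Z$ be $p_i$ times the sum of $\xi_i$ independent standard exponential variables. Then $Z$ is standard exponential and $\E[Z\,|\,\xi_i]=Y_i$. By Jensen's inequality, $\eta_\rec\le\frac12\E|Z-1|=1/e$ and
\begin{align*}
\eta_B\le\min_{z\ge0}\big[(1+B)e^{-z}+B(z-1)\big]=B\ln(1+1/B).
\end{align*}
The claims now follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
By part (ii), unequal significance alone never makes an old sample useful for a binary source. The penalty must also grow with the duration of the error.
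\end{remark}

\subsection{Symmetric Source and Fresh Policy}
In~\cite{LP}, the condition $p=q$, $\beta=1/2$ is shown to make identical thresholds optimal. The same condition decides whether fresh sampling is optimal at every price.

\begin{theorem}\label{thm:sym}
Consider the basic model with $p,q,\beta$ and $p_s$ fixed.
\begin{itemize}
\item[(i)] If $p=q$ and $\beta=1/2$, then $\cL(\pi)\ge\cL_\fr$ for every policy $\pi$ and every $\lambda\ge0$.
\item[(ii)] Otherwise, $\cL_\rec<\cL_\fr$ for all sufficiently large $\lambda$.
\item[(iii)] If $p<\min\{q,1/2\}$ and $\beta p^2>(1-\beta)q^2$, then $\cL_\st<\cL_\fr$ for all sufficiently large $\lambda$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
In case (i), symmetry and Proposition~\ref{prop:basic} give $\varphi_0=\varphi_1\ge-\gamma/2$, so the last claim of Theorem~\ref{thm:main} applies. Parts (ii) and (iii) are proved in Appendix~\ref{app:sym}.
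\end{IEEEproof}

The better policy in (ii) latches one of the two states. A request prompted by that state reports it even if it has ended, while all other packets are fresh. Part (iii) concerns alarms that are the less frequent state but carry a large weight. It covers the parameters $p=0.2$, $q=0.3$, $\beta=0.8$ used in the numerical study of~\cite{LP}. The theorem asserts only strict inequality, and the gain at high prices may be very small.

\subsection{Sources with More Than Two States}
The restriction to binary sources cannot be dropped. With three states, even age-independent penalties allow an unbounded gain.

\begin{proposition}\label{prop:three}
Let $D\equiv1$ and $p_s=1$. For each $\epsilon\in(0,1/2)$, there are an irreducible three-state source, a price, and a penalty $c_t=d(X_t,\hat X_t)\ge0$ with $d(x,x)=0$, such that
\begin{align*}
\cL_\fr\ge\tfrac12(1-\epsilon^2),\qquad \cL_\st\le\tfrac32\epsilon+2\epsilon^2.
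\end{align*}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:three}.
\end{IEEEproof}

\section{Asymptotic Tightness}\label{sec:tight}
The bounds of Theorem~\ref{thm:main} are approached when alarms are rare, brief and heavily weighted. A fresh packet then almost never catches an alarm, so raising the estimate is expensive. The sensor can do little better than leave the estimate fixed. With an old sample, raising is cheap. The sensor can keep the alarm raised by default, clear it when the AoFA has grown large, and raise it again later.

\begin{theorem}\label{thm:tight}
Fix $k>0$ and $B\ge1$. Let $D\equiv1$, $p_s=1$, $q=1-p$ and $\lambda=\sqrt p$. Let $g_i(\delta)=w_i\delta^k$, with $w_i$ chosen so that $K_0=K_1=1$. Put $Y=Z^k/\Gamma(k+1)$, where $Z$ is standard exponential. As $p\to0$,
\begin{align*}
\frac{\cL_\st}{\cL_\fr},\ \frac{\cL_\rec}{\cL_\fr}&\to1-\tfrac12\E|Y-1|,\\
\frac{\cL_\ord}{\cL_\fr}&\to1-\min_{z\ge0}\E|Y-z|,\\
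\frac{\cL_B}{\cL_\fr}&\to1-\min_{z\ge0}\E\big[(Y-z)^++B(z-Y)^+\big].
\end{align*}
\end{theorem}
\begin{IEEEproof}
(Sketch) Lemma~\ref{lem:disp} gives $\cL_\fr\sim\omega$. The competing policies clear the alarm at an AoFA threshold of order $1/p$. The stale policy raises it again at the next true alarm. The other policies raise it again at once, and the ordered policy does so by replaying stored alarms. The full proof is in Appendix~\ref{app:tight}.
\end{IEEEproof}

For $k=1$, dividing all costs by $w_0+w_1$ turns these instances into the basic model with an i.i.d. source. The limits are then $1-1/e$, $1-\ln2$ and $1-B\ln(1+1/B)$. So no constant in Corollary~\ref{cor:linear}(i) can be improved, and over all instances of the basic model,
\begin{align*}
\sup\frac{\cL_\fr}{\cL_\st}=\sup\frac{\cL_\fr}{\cL_\rec}=\frac{e}{e-1},\qquad
\sup\frac{\cL_\fr}{\cL_\ord}=\frac1{1-\ln2},
\end{align*}
where instances with $\cL_\fr=0$ are excluded. Since $B\ln(1+1/B)\to1$ as $B\to\infty$, unrestricted contents can lower the cost by an unbounded factor.

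\begin{remark}
The constant $e/(e-1)$ is familiar from the ski-rental problem~\cite{karlin}. In both settings it comes from the identity $\E\min\{Z,1\}=1-1/e$. Here, however, both policies being compared are causal and know the source statistics.
\end{remark}

\section{Numerical Results}\label{sec:num}
We evaluate the family of Theorem~\ref{thm:tight} with $k=1$ and a freely chosen price. Thus $q=1-p$, $w_0=p^2$ and $w_1=q^2$. By~\eqref{eq:renewal} and Appendix~\ref{app:tight}, the stale and ordered policies with AoFA threshold $n$ have costs
\begin{align*}
\frac{\cL(\pi^\st_n)}{\omega}&=1-q^{n-1}\big[q(1+np)-q^2-2\lambda\big],\\
\frac{\cL(\pi^\ord_n)}{\omega}&=\frac{2\lambda+pq^2+q^{1-n}-q(1+np)}{q^{1-n}-q^2}.
\end{align*}
The second formula requires $q^{1-n}-q^2>1$.

For fresh policies, we use~\eqref{eq:freshlow} with $z_1=q$ and $z_0=pj$, where $j$ is an integer with $q^j\le p$. Then $m_1(z_1)=q$ and $m_0(z_0)=1-q^j\ge q$. By~\eqref{eq:acc2}, $\cL_\fr\ge q\omega$ whenever $\lambda\ge p^2qj$. This condition holds in the three rows of Table~\ref{tab}, with $j=22$, $459$ and $6905$.

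\begin{table}[h]
\centering
\caption{Costs in units of $\omega$. Policy costs are rounded up.}
\label{tab}
\begin{tabular}{cc|c|cc|cc}
\hline
& & Fresh & \multicolumn{2}{c|}{Stale} & \multicolumn{2}{c}{Ordered}\\
$p$ & $\lambda$ & lower bound & $n$ & cost & $n$ & cost\\
\hline
0.1 & 0.2 & 0.900 & 13 & 0.758 & 11 & 0.709\\
0.01 & 0.05 & 0.990 & 109 & 0.666 & 70 & 0.419\\
0.001 & 0.007 & 0.999 & 1013 & 0.638 & 694 & 0.323\\
\hline
\end{tabular}
\end{table}

The one-slot-old sample saves more than $15\%$ at $p=0.1$ and more than $32\%$ at $p=0.01$. The last row is close to the limits $1-1/e\approx0.632$ and $1-\ln2\approx0.307$.

\section{Conclusion}\label{sec:conc}
This paper examined which sample a sensor should send to a hold receiver when missed and false alarms of a binary Markov source are penalized by their ages. Theorem~\ref{thm:main} bounded the saving from old samples by the dispersion of the penalty. Theorem~\ref{thm:sym} showed that, in the basic model, fresh sampling is optimal at every price exactly for symmetric, non-prioritized sources. Theorem~\ref{thm:tight} showed that the savings $1/e$ and $\ln2$ for linear ages are best possible. Since the savings come from reports that are wrong on arrival, the bounds also measure how far these metrics can be gamed with true but outdated data. Channels with several outstanding requests are not covered, and we do not know whether the same constants hold for them.

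\appendices

\section{Proof of Lemma~\ref{lem:account}}\label{app:account}
Let $U(s,s')$ be the number of transitions from $0$ to $1$ in $X_s,\dots,X_{s'}$. A phase of type $1$ on $[s,\sigma]$ has count $X_s+U(s,\sigma)$. In a phase of type $0$ on $[\sigma,s']$, every run of $0$ either ends with such a transition or contains slot $s'$, so the count is $U(\sigma,s')+1-X_{s'}$. Hence $\ell$ consecutive pairs covering $[s,\zeta]$ have total count
\begin{align}
U(s,\zeta)+\ell+X_s-X_\zeta.\label{eq:count}
\end{align}

\textit{Part (i):} Almost surely, $U(1,t)/t\to\omega$. By~\eqref{eq:count} and the law of large numbers, the mean length of a pair is $(\E N_0+\E N_1-1)/\omega$. The renewal-reward theorem~\cite{gallager} gives both claims.

\textit{Part (ii):} Follow $\pi$ in slots $1,\dots,T$. Afterwards, request whenever the channel is idle and make every delivery fresh. Let $\zeta$ be the first slot after $T$ in which the estimate changes from $1$ to $0$. Then $X_\zeta=X_1=0$, and $[1,\zeta]$ consists of at most $M_T+1$ complete pairs.

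Let $D_1,D_2,\dots$ be the successive delays. A request pending at the end of slot $T$ completes within $\max_{l\le T}D_l$ slots. This maximum has mean $o(T)$, because $\E D<\infty$. Each later request changes the estimate with conditional probability at least $p_s\min\{p_0,p_1,r_0,r_1\}$, and at most two changes are needed. By Wald's identity, $\E[\zeta-T]=o(T)$. Now~\eqref{eq:acc2} follows from~\eqref{eq:count}, and~\eqref{eq:acc3} follows from $\E U(1,T)=\omega T+O(1)$.

For~\eqref{eq:acc1}, we bound the cost after slot $T$. The run in progress in slot $T$ is a run of $i$ that has lasted $n$ slots with probability at most $r_i^{n-1}$. Its later penalties therefore have mean at most
\begin{align*}
\sum_i\sum_{n,l\ge1}g_i(n+l)r_i^{n+l-1}\le\sum_i\frac{\E[\xi_ig_i(\xi_i)]}{p_i}<\infty.
\end{align*}
Each run that starts after $T$ and before $\zeta$ adds at most $\max_iK_i$ in conditional mean. These runs and the requests together cost at most $(\lambda+\max_iK_i)\E[\zeta-T]=o(T)$.

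Finally, there are at most $2(T+1)$ phases, and whether a given phase occurs before $\zeta$ is known at its start. Conditional bounds can therefore be summed, which gives the last claim.

\section{Proofs of Lemmas~\ref{lem:nogain} and~\ref{lem:disp}}\label{app:lemmas}
\textit{Lemma~\ref{lem:nogain}:} Cut the phase at its deliveries into \emph{blocks} $l=1,\dots,J$. A block starts in a slot $a$ with an idle channel and ends in the slot $b$ of the next delivery. For block $l$, let $\kappa'_l$ be the cost of slots $a,\dots,b-1$, and let $N'_l$ be the number of entries of the source into state $i$ in slots $a+1,\dots,b$. Let $e_l$ and $I_l$ be the indicators of $X_a=i$ and $X_b=i$. None of these quantities depends on the content delivered in slot $b$. We claim that, given the history at the start of the block,
\begin{align}
\E[\kappa'_l-\gamma N'_l]\ge\gamma e_l+\varphi_i\E I_l.\label{eq:block}
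\end{align}

Let $e_l=0$, so the block starts synced. Use the requests of the block, but make its delivery fresh. If $I_l=1$, this completes a fresh phase. If $I_l=0$, the system is synced with an idle channel, and we continue with a fresh phase of value at most $\varphi_i+\epsilon$. By~\eqref{eq:phi},
\begin{align*}
\varphi_i\le\E[\kappa'_l-\gamma N'_l]+(1-\E I_l)(\varphi_i+\epsilon).
\end{align*}
Letting $\epsilon\to0$ gives~\eqref{eq:block}.

Let $e_l=1$, so the block starts in an error of some age $n\ge1$. Build a second block that starts synced, waits at no cost until the source enters state $i$, and from that slot on uses the request rule of block $l$. Couple the two blocks from that slot on. The second block has one more entry into state $i$, the same requests and the same final source state. Its penalties are no larger, because $g_i$ is nondecreasing. The previous case gives $\E[\kappa'_l-\gamma(N'_l+1)]\ge\varphi_i\E I_l$, which is~\eqref{eq:block}.

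We have $\kappa=\sum_l\kappa'_l$, $N=e_1+\sum_lN'_l$, and $e_{l+1}=I_l$ for $l<J$. The event $\{l\le J\}$ is known at the start of block $l$, and $\E J<\infty$. Summing~\eqref{eq:block} gives
\begin{align*}
\E[\kappa-\gamma N]\ge(\gamma+\varphi_i)\,\E\sum_{l<J}I_l+\varphi_i\E I_J\ge\min\{\varphi_i,0\}.
\end{align*}

\textit{Lemma~\ref{lem:disp}:} Let $V_n$ be the mean number of slots among $s,\dots,\sigma-1$ with an error of age $n$. Each run counted in $N$ lasts at least $n$ slots, measured from its first slot in the phase, with conditional probability $r_i^{n-1}$. Hence $V_n\le r_i^{n-1}\E N$. After each error slot the source leaves state $i$ with probability $p_i$, and every counted run ends in this way unless it contains slot $\sigma$. Hence
\begin{align*}
p_i\sum_nV_n=\E N-\Pr[X_\sigma=i].
\end{align*}
With $\mu=\E g_i(\xi_i)=p_iK_i$, we obtain
\begin{align*}
\E\kappa-\lambda\E R&=\sum_ng_i(n)V_n\\
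&\ge z\mu\sum_nV_n-\E N\sum_n\big(z\mu-g_i(n)\big)^+r_i^{n-1}\\
&=K_i\big[\big(z-\E(z-Y_i)^+\big)\E N-z\Pr[X_\sigma=i]\big].
\end{align*}
Since $z-\E(z-Y_i)^+=m_i(z)$, the lemma follows.

\section{Proof of Theorem~\ref{thm:sym}(ii) and (iii)}\label{app:sym}
In the basic model, $K_1=\beta/q^2$, $K_0=(1-\beta)/p^2$ and $g_i(\delta)=K_ip_i^2\delta$. Also, $m_i(p_in)=1-r_i^n$ for integers $n\geq 1$. Put $\varepsilon_i=K_i-\gamma\ge0$. Terms written $O(1)$ are bounded as $\lambda\to\infty$.

Call a phase rule \emph{reactive} if it requests only in error slots and ignores the history before its first error slot. The law of its $(\kappa,N)$ is then the same for a synced start and for a start in error. A reactive stale phase ends at its first delivery, so it has $\E R=1/p_s$ and $\Pr[X_\sigma=i]=r_i$. Let $\psi_i$ be the infimum of the value $\E[\kappa-\gamma N]$ over reactive stale phases of type $i$.

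In a reactive stale phase, $X_\sigma$ is independent of the cost, count and length of this and all earlier phases. In a fresh phase, $X_\sigma=i$. Hence~\eqref{eq:renewal} applies whenever we alternate two reactive rules, each of which is fresh or stale.

\textit{Step 1: Fresh versus stale phases.} Let $b_i=\lambda/(p_sp_{1-i})-\gamma$. We claim that $\psi_i$ is finite and
\begin{align}
\min\{\psi_i/r_i,\ b_i\}\le\varphi_i\le\psi_i/r_i.\label{eq:phipsi}
\end{align}
Take a reactive stale rule of value $v$ and run it repeatedly with fresh deliveries. Each delivery ends the phase with probability $r_i$ and otherwise leaves the system synced. By Wald's identity, this reactive fresh phase has value $v/r_i$. This proves the upper bound, and the finiteness of $\psi_i$ follows from that of $\varphi_i$.

For the lower bound, take any fresh phase that starts synced. Let $\theta$ be the probability that it is ended by a request issued in a synced slot. Each such request ends the phase with probability $p_sp_{1-i}$, so their mean number is $\theta/(p_sp_{1-i})$. These requests, together with the run that starts in slot $\sigma$ when one of them ends the phase, contribute $\theta b_i$ to $\E[\kappa-\gamma N]$.

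Every other counted run opens an \emph{episode} of consecutive error slots, which lasts until the source leaves state $i$ or a delivery occurs. Given the past, let $h$ be the mean cost of an episode, and let $u$ be the probability that one of its requests is delivered. The episode ends the phase with probability $r_iu$. If $u>0$, repeating its request rule with stale deliveries gives a reactive stale phase of value $(h-\gamma)/u$, so $h-\gamma\ge u\psi_i$. If $u=0$, the same inequality holds because $h=K_i\ge\gamma$. The probabilities $r_iu$ of all episodes sum to $1-\theta$ in expectation. The episodes therefore contribute at least $(1-\theta)\psi_i/r_i$, which proves~\eqref{eq:phipsi}.

\textit{Step 2: The size of $\psi_i$.} Consider the stale rule that requests at all ages $n$ and above. Each run ends the phase with probability at least $p_sr_i^{n-1}$. If the counted runs were all left uncorrected, their mean total penalty would be $K_i\E N$. With probability $r_i$, the last run is cut short at an age above $n$, which saves at least $g_i(n)/p_i=K_ip_in$ in conditional mean. Thus
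\begin{align}
\psi_i\le\frac{\lambda}{p_s}+\frac{\varepsilon_i}{p_sr_i^{n-1}}-K_ir_ip_in.\label{eq:thr}
\end{align}
Since $\psi_i$ is finite, letting $n\to\infty$ shows that $\varepsilon_i>0$. Let $n_i$ be the least integer $n\ge1$ with $K_ir_i^n\le\varepsilon_i$, so that
\begin{align}
K_ir_i^{n_i}\le\varepsilon_i\le K_ir_i^{n_i-1}.\label{eq:ni}
\end{align}
Lemma~\ref{lem:disp} with $z=p_in_i$, and~\eqref{eq:thr} with $n=n_i$, give
\begin{align}
0\le\psi_i-\Big(\frac\lambda{p_s}-K_ir_ip_in_i\Big)\le\frac{K_i}{p_s}.\label{eq:psi}
\end{align}

\textit{Step 3: $\varphi_0+\varphi_1=-\gamma$.} Let $\Phi_i(y)$ be the infimum in~\eqref{eq:phi} with $y$ in place of $\gamma$. It is concave in $y$. For $y<K_i$ it is finite, by Lemma~\ref{lem:disp} with $z$ so large that $K_im_i(z)\ge y$. Since $\gamma<K_i$, it is continuous at $\gamma$. If $\varphi_0+\varphi_1>-\gamma$, then $\Phi_0(y)+\Phi_1(y)\ge-y$ for some $y>\gamma$. All phases of a fresh policy start synced, so Lemma~\ref{lem:account}(ii) would give $C\ge yU$ for every fresh policy. Then $\cL_\fr\ge\omega y>\omega\gamma$, a contradiction.

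\textit{Step 4: Part (ii).} Suppose that $\varphi_0,\varphi_1\le0$ along a sequence $\lambda\to\infty$. By Step 3, both lie in $[-\gamma,0]$ and are bounded. Since $b_i\to\infty$, \eqref{eq:phipsi} gives $\psi_i=r_i\varphi_i=O(1)$ eventually. By~\eqref{eq:psi} and~\eqref{eq:ni},
\begin{align*}
\ln\frac1{\varepsilon_i}=\frac{\lambda}{p_sK_i}f(p_i)+O(1),\qquad f(x)=\frac{-\ln(1-x)}{x(1-x)}.
\end{align*}
Both $\varepsilon_i$ tend to zero, so $K_0=K_1$ and $\varepsilon_0=\varepsilon_1$. It follows that $f(p)=f(q)$. The function $f$ is the product of the positive, strictly increasing functions $-\ln(1-x)/x$ and $1/(1-x)$. Hence $p=q$, and then $\beta=1/2$, which is excluded.

So for every large $\lambda$ there is an $i$ with $\varphi_i>0$. Let $j=1-i$. By Step 3, $\varphi_j<-\gamma\le b_j$. By Step 1, $\varphi_j=\psi_j/r_j$, and this value is approached by reactive fresh rules.

We also have $\psi_i<\varphi_i$. This is clear if $\varphi_i=\psi_i/r_i$. Otherwise $\varphi_i\ge b_i$, and for large $\lambda$ we have $b_i>(\lambda+K_i)/p_s\ge\psi_i$ by~\eqref{eq:psi}.

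Thus $\psi_i+\varphi_j<-\gamma$. Alternate a nearly optimal reactive stale rule of type $i$ with a nearly optimal reactive fresh rule of type $j$. This policy is recent, and by~\eqref{eq:renewal} its cost is below $\omega\gamma=\cL_\fr$.

\textit{Step 5: Part (iii).} The hypotheses state that $K_1>K_0$ and $r_0>\rho$, where $\rho=\max\{r_1,p\}$. Since $\varepsilon_1\ge K_1-K_0$, the integer $n_1$ is bounded. By~\eqref{eq:psi} and~\eqref{eq:phipsi},
\begin{align*}
\psi_1=\frac{\lambda}{p_s}+O(1),\qquad\varphi_1\ge\frac{\lambda}{p_s\rho}-O(1).
\end{align*}
For large $\lambda$ we have $\varphi_1>0$. As in Step 4, $\psi_0=r_0\varphi_0=-r_0(\gamma+\varphi_1)$. Therefore
\begin{align*}
\psi_0+\psi_1+\gamma\le\frac{\lambda}{p_s}\Big(1-\frac{r_0}{\rho}\Big)+O(1),
\end{align*}
which is negative for large $\lambda$. Alternating two nearly optimal reactive stale rules and applying~\eqref{eq:renewal} gives $\cL_\st<\cL_\fr$.

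\section{Proof of Proposition~\ref{prop:three}}\label{app:three}
Let $\mathcal S=\{1,2\}$. From state $0$, the source moves to $2$ with probability $\epsilon^2$ and otherwise stays. From either state in $\mathcal S$, it moves to $0$ with probability $\epsilon^2$, to $1$ with probability $\epsilon$, and otherwise to $2$. It spends half of the time in $\mathcal S$. Let $d(2,1)=0$, $d(1,2)=1/\epsilon$, and $d(x,y)=1$ for all other $x\neq y$. Let $\lambda=1+1/\epsilon$.

Consider the stale policy that requests when $X_t\in\{0,1\}$ and $\hat X_t\ne X_t$. Its estimate is never $2$. It makes at most one request during each stay in $0$ and each stay in $\mathcal S$. A stay in $0$ incurs a penalty of at most $1$. A stay in $\mathcal S$ incurs at most $1$ per slot up to the first visit to state $1$, and nothing afterwards, so its mean penalty is at most $1+1/\epsilon$. Two consecutive stays have mean length $2/\epsilon^2$ and mean cost at most $4+3/\epsilon$. This gives the bound on $\cL_\st$.

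Now take a fresh policy. Let $a_t=\Pr[X_t\in\mathcal S,\hat X_t=1]$ and $b_t=\Pr[X_t=0,\hat X_t=1]$. A request yields the estimate $1$ with probability at most $\epsilon$, so
\begin{align*}
a_{t+1}\le(1-\epsilon^2)a_t+\epsilon^2b_t+\epsilon\E A_t.
\end{align*}
Let $F$ be the average of $\E A_t$ over $T$ slots. The average of $a_t-b_t$ is then at most $F/\epsilon+o(1)$.

Call slot $t$ \emph{bad} if $(X_t,\hat X_t)=(0,1)$, or if $X_t\in\mathcal S$ and $\hat X_t\ne1$. This has probability $\Pr[X_t\in\mathcal S]-a_t+b_t$, whose average is at least $1/2-F/\epsilon-o(1)$. After a bad slot with no request, the mean penalty in the next slot is at least $1-\epsilon^2$. Hence
\begin{align*}
\E[c_{t+1}+\lambda A_t]\ge(1-\epsilon^2)\Pr[t\text{ is bad}]+\E A_t/\epsilon.
\end{align*}
Averaging over $t$ gives $\cL_\fr\ge(1-\epsilon^2)/2$.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
After slot $1$, the source is i.i.d. with $\Pr[X_t=1]=p$. As $p\to0$, the variable $p\xi_0$ converges to $Z$ and $\xi_1$ converges to $1$, in distribution and with all moments. Hence
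\begin{align*}
m_0(z)\to m(z):=\E\min\{Y,z\},\quad m_1(1)\to1,\quad w_1\to1.
\end{align*}
The claimed limits can be written as $m(1)$, $\ell_1$ and $\ell_B$, where
\begin{align*}
\ell_B=\max_{z\ge0}\big[(1+B)m(z)-Bz\big].
\end{align*}
By Theorem~\ref{thm:main} and the convergence above, the lower limits of the ratios are at least these values. It remains to show that $\cL_\fr/\omega\to1$ and to construct matching policies.

\textit{Fresh policies.} A request ends a fresh phase of type $1$ with probability $p$, and one of type $0$ with probability $q$. So $\E R$ equals $1/p$ and $1/q$, respectively, and these sum to $1/(pq)$. By Lemmas~\ref{lem:account}(ii) and~\ref{lem:disp}, for every price and all $z_0,z_1\ge0$,
\begin{align}
C\ge\sum_im_i(z_i)N^i+\Big(\frac{\lambda}{pq}-z_0-z_1\Big)M.\label{eq:freshlow}
\end{align}
Take $z_1=1$ and fix $z_0$. Since $\lambda=\sqrt p$, the last term is nonnegative for small $p$. Then $\gamma\ge\min\{m_0(z_0),m_1(1)\}$ by~\eqref{eq:acc2}. Letting $p\to0$ and then $z_0\to\infty$ gives $\liminf\gamma\ge1$. Also $\gamma\le1$ by Proposition~\ref{prop:basic}. Thus $\cL_\fr/\omega\to1$.

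\textit{The clearing rule.} Fix $x>0$ and let $n=\lceil x/p\rceil$. In a phase of type $0$, request when the AoFA reaches $n$, and deliver $0$. Each run reaches this age with probability $q^{n-1}$. By Wald's identity,
\begin{align*}
\E N_0&=q^{1-n}\to e^x,\\
\E\kappa_0&=\lambda+q^{1-n}\E[Y_0;\xi_0\le n]\to e^xG(x),
\end{align*}
where $G(x)=\E[Y;Z\le x]$. For $k=1$, we have $\E[Y_0;\xi_0\le n]=1-q^n(1+np)$. The source state at the end of this phase is independent of the costs, counts and lengths so far. Hence Lemma~\ref{lem:account}(i) applies to the next two policies.

\textit{The stale policy $\pi_n^\st$.} Use the clearing rule. In a phase of type $1$, request in the first error slot and deliver $1$. Both rules send the sample of the request slot. Here $N_1=1$ and $\kappa_1=w_1+\lambda\to1$. By~\eqref{eq:renewal},
\begin{align*}
\cL(\pi^\st_n)/\omega\to G(x)+e^{-x}.
\end{align*}
For $x^k=\Gamma(k+1)$, the events $\{Z\le x\}$ and $\{Y\le1\}$ coincide, and the limit equals $m(1)$. Since $\cL_\rec\le\cL_\st$, this settles both ratios.

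\textit{The $B$-limited policy $\pi_n$.} Use the clearing rule. In a phase of type $1$, request in the first slot and deliver $1$. From the second pair on,
\begin{align*}
\E\kappa_1=\lambda+pw_1\to0,\qquad\E N_1=1-q^2\to0.
\end{align*}
By Lemma~\ref{lem:account}(i), the estimate is raised at rate $\omega/(q^{1-n}-q^2)$, and
\begin{align*}
\cL(\pi_n)/\omega\to\frac{e^xG(x)}{e^x-1}.
\end{align*}
Let $x_B=\ln(1+1/B)$. For $x>x_B$ and small $p$, the rate is strictly below $B\omega$, so $\pi_n$ is $B$-limited. As $x\downarrow x_B$, the limiting cost tends to $(1+B)G(x_B)$.

For $z=x_B^k/\Gamma(k+1)$, we have $\Pr[Y>z]=B/(1+B)$. This $z$ therefore maximizes the concave function $(1+B)m(z)-Bz$, and $m(z)=G(x_B)+zB/(1+B)$. Hence $(1+B)G(x_B)=\ell_B$, as required.

\textit{The ordered policy $\pi^\ord_n$.} Suppose $q^{1-n}-q^2>1$, which holds for $x>\ln2$ and small $p$. We construct an ordered policy with the same cost as $\pi_n$. The sensor simulates $\pi_n$, whose trajectory is a function of the source path, and issues the same requests. Consider a delivery, and suppose the true estimate has changed $l$ times so far. If the simulated content differs from the held value and the source has changed at least $l+1$ times, the sensor sends the sample taken at the $(l+1)$th change of the source. By parity, this sample has the simulated value. In all other cases the sensor repeats the held sample. This policy is ordered.

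Let $V_t$ and $W_t$ be the numbers of changes of the simulated estimate and of the source up to slot $t$. Every delivery changes the simulated estimate, so $l+1\le V_t$ at a delivery in slot $t$. Since $\pi_n$ raises the estimate at a rate below $\omega$, we have $W_t-V_t\to\infty$ almost surely. The true and simulated estimates therefore agree from some finite time on, and their ages agree from the next change of the source on.

In both systems, $c_t$ is at most $\max_iw_i$ times the $k$th power of the elapsed length of the current run. These lengths have uniformly geometric tails, so the penalties are uniformly integrable. The difference of their means thus tends to zero, and $\cL(\pi^\ord_n)=\cL(\pi_n)$. The case $B=1$ above now gives the limit $\ell_1$ for ordered policies.

\begin{thebibliography}{99}
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, no. 5, 2020.
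\bibitem{pappas} N. Pappas and M. Kountouris, ``Goal-oriented communication for real-time tracking in autonomous systems,'' in \emph{Proc. IEEE Int. Conf. Autonomous Systems}, 2021.
\bibitem{LP} J. Luo and N. Pappas, ``Exploiting data significance in remote estimation of discrete-state Markov sources,'' arXiv:2406.18270, 2024.
\bibitem{suncyr} Y. Sun and B. Cyr, ``Information aging through queues: A mutual information perspective,'' arXiv:1806.06243, 2018.
\bibitem{shisher} M. K. C. Shisher, Y. Sun, and I-H. Hou, ``Timely communications for remote inference,'' arXiv:2404.16281, 2024.
\bibitem{chen} Y. Chen and A. Ephremides, ``Minimizing age of incorrect information over a channel with random delay,'' arXiv:2301.06150, 2023.
\bibitem{chenpre} Y. Chen and A. Ephremides, ``Preempting to minimize age of incorrect information under transmission delay,'' arXiv:2209.14254, 2022.
\bibitem{cosandal1} I. Cosandal, N. Akar, and S. Ulukus, ``Multi-threshold AoII-optimum sampling policies for CTMC information sources,'' arXiv:2407.08592, 2024.
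\bibitem{cosandal2} I. Cosandal, S. Ulukus, and N. Akar, ``Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies,'' arXiv:2606.32010, 2026.
\bibitem{LP3} J. Luo and N. Pappas, ``On the role of age and semantics of information in remote estimation of Markov sources,'' arXiv:2507.18514, 2025.
\bibitem{gundogan} A. B. Gundogan and M. Bastopcu, ``Strategic persuasion through information timeliness,'' arXiv:2607.15939, 2026.
\bibitem{LP2} J. Luo and N. Pappas, ``On the cost of consecutive estimation error: Significance-aware non-linear aging,'' arXiv:2410.03637, 2024.
\bibitem{dinkelbach} W. Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol. 13, no. 7, pp. 492--498, 1967.
\bibitem{karlin} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol. 11, no. 6, pp. 542--571, 1994.
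\bibitem{gallager} R. G. Gallager, \emph{Discrete Stochastic Processes}. Kluwer, 1996.
\end{thebibliography}

\end{document}
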